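# A Short Proof of the Characterization of Idealized Self-Supervised Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Hashimoto, Ermon and Liang characterized the encoders that are optimal for linear probing on all augmentation-invariant tasks. Such encoders send each equivalence class to one point, and these points form a simplex. We give a self-contained proof in three short lemmas. The main step is an explicit probe showing that an encoder that splits a class is strictly suboptimal at every sample size. The proof needs no separation theorem, no extreme points, no induction on the number of labels, and no evaluation of the optimal risk. Avoiding that evaluation also closes a gap in the original argument.

## 1 Introduction

In invariant self-supervised learning (ISSL), an encoder is trained with label-preserving augmentations and judged by the probes later fitted on its outputs. Dubois et al. [1] determined which encoders are best for the worst task and the worst empirical risk minimizer (ERM). Their answer is simple, but its proof, the only one we know of, takes about eight pages. It evaluates the optimal risk, identifies the hardest tasks, finds a bad ERM through exposed points of a convex hull, and reduces multiclass to binary shattering.

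This raises a question: *how much of that does the characterization need?* We show that three observations suffice: (i) some ERM is wrong on every class absent from the sample; (ii) if a class is not collapsed, some ERM can be wrong on part of that class too; (iii) points can be labeled arbitrarily by linear probes exactly when they are affinely independent. These give:

- a proof of both directions of [1, Theorem 1], for all sample sizes and numbers of labels, including the stochastic tasks of that paper's appendix;
- the stronger conclusion that optimality at one sample size implies optimality at all of them, with a corrected expression for the optimal risk;
- short extensions to non-linear and bias-free probes.

The printed statement needs one clarification. We take "linear probe" and "span" in the affine sense, as the original proof does. With the span taken through the origin, the statement is false (Appendix A.1).

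## 2 Problem statement

### 2.1 Invariant tasks and linear probes

We work in the setting of [1]. A finite input space $\mathcal X$ is partitioned by an equivalence relation $\sim$ into $N\ge2$ classes, and $[x]$ is the class of $x$. A *maximal invariant* $M:\mathcal X\to\{0,\dots,N-1\}$ is a numbering of the classes. A function on $\mathcal X$ is *invariant* if it is constant on each class.

**Definition 1.** An *invariant task* $t=(p,c)$ consists of a distribution $p$ on $\mathcal X$ and an invariant labeling $c:\mathcal X\to\{0,\dots,k-1\}$, where $2\le k\le N$.

Our proofs are unchanged if $k>N$ is allowed. Stochastic labels are handled in Appendix A.2.

An *encoder* is a map $\phi:\mathcal X\to\mathbb R^d$, for any $d$. *Linear probes* are built from affine scores $g(z)=w^\top z+b$. A binary probe predicts $\mathbb 1[g(z)\ge0]$. For $k>2$, a probe predicts the index of the largest of $k$ scores, with ties going to the smallest index. The *risk* of a probe $f$ is $p(\{x: f(\phi(x))\ne c(x)\})$.

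### 2.2 Optimal encoders

The first requirement on an encoder is that good probes exist.

**Definition 2.** An encoder is *population optimal* if, on every invariant task, the infimum of the risk over probes is zero.

The second is that probes fitted on finite data are good. A dataset $D\sim p^n$ consists of $n$ independent inputs labeled by $c$. Let $\mathrm W(\phi,t,D)$ be the largest risk of an ERM on $D$, and let

$$\mathrm W_n(\phi)=\sup_t\ \mathbb E_{D\sim p^n}\big[\mathrm W(\phi,t,D)\big].$$

**Definition 3.** A population-optimal encoder is *sample optimal* if, for every $n\ge1$, it minimizes $\mathrm W_n$ among population-optimal encoders.

## 3 Theory for linear probes

### 3.1 Characterizing sample-optimal encoders

We first explain the argument and then state the theorem. The complete proof is in Appendix B.1.

The central quantity is the *missing mass* $m(p,D)$, the total probability of the classes that do not appear in $D$. If class $i$ has probability $q_i$, then $\mathbb E[m(p,D)]=\sum_i q_i(1-q_i)^n$. Define

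$$U_n=\max_{q}\ \sum_{i=0}^{N-1}q_i(1-q_i)^n, \tag{1}$$

where $q$ ranges over probability vectors. The maximum exists by compactness. We will never need its value or its location.

**Unseen classes.** With a population-optimal encoder, a probe can fit the data and mislabel all unseen classes. With an invariant encoder, an ERM can mislabel nothing else. An encoder with both properties therefore has $\mathrm W_n=U_n$.

**Split classes.** Suppose two equivalent inputs have different representations, and consider the task of recognizing their class. Start from a probe that is wrong *everywhere*, and raise its score until it is right on just one of the two inputs. If the dataset contains only that input, this probe is an ERM, and it errs on more than the missing mass.

**Dimensionality.** Once each class is a single point, population optimality says that these $N$ points can be labeled arbitrarily. This is equivalent to their affine independence.

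Together these observations give the characterization.

**Theorem 1** (Dubois et al. [1]). *An encoder $\phi$ is sample optimal for invariant tasks and linear probes if and only if the following hold.*

- ***Predictability of $M$:*** *$M=f\circ\phi$ for some maximal invariant $M$ and linear probe $f$.*
- ***Invariance:*** *$\phi(x)=\phi(x')$ whenever $x\sim x'$.*
- ***Dimensionality:*** *the affine span of $\phi(\mathcal X)$ has dimension at least $N-1$.*

### 3.2 The risk of optimal encoders

The argument treats each sample size separately, so it proves more.

**Corollary 2.** *Fix $n\ge1$. Every population-optimal encoder satisfies $\mathrm W_n(\phi)\ge U_n$, with equality if and only if it is sample optimal.*

In [1, Section 3.2] the optimal risk is given as $(1-1/N)^n$, the value of the sum in (1) at the uniform distribution. This is not always the maximum. For $N=2$ and $n=4$, the uniform distribution gives $16/256$, whereas $q=(1/4,3/4)$ gives $21/256$.

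Berend and Kontorovich [2] showed that the uniform distribution attains $U_n$ for $n\le N$, and that $U_n$ is within constant factors of $N/n$ for $n>N$. Coarser augmentations thus still help, as [1] concludes, but the optimal risk does not decay exponentially in $n$.

## 4 Other families of probes

**Non-linear probes.** Our argument for invariance only adds an affine function to an existing score, so it applies to richer families.

**Proposition 3.** *Suppose a family of probes contains the linear ones, and its binary scores are closed under adding affine functions. Then an encoder is sample optimal for this family if and only if it is population optimal for it and invariant.*

**Bias-free probes.** A probe with $b=0$ cannot detect the length of a representation. Classes then need only collapse to rays, and one more dimension is required.

**Proposition 4.** *An encoder is sample optimal for bias-free linear probes if and only if $\phi(x)=s(x)\,z_{M(x)}$ for a positive function $s$ and linearly independent vectors $z_0,\dots,z_{N-1}$.*

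Both are proved in Appendix B.2.

## 5 Summary of simplifications and relation to previous work

**Unseen classes.** The framework and Theorem 1 are due to [1]. So is the idea of Lemma 1, which condenses their lemma on optimal excess risk. Relabeling unseen points is also the standard device behind PAC lower bounds [3].

**Necessity of invariance.** Our main contribution is Lemma 2. The idea of finding an ERM that cuts through an uncollapsed class comes from [1]. There the dataset contains all inputs outside that class, and the cut comes from hyperplane separation and Straszewicz's theorem.

To turn that cut into a statement about $\mathrm W_n$, the original proof takes equiprobable classes to be the worst case at every sample size. Section 3.2 shows that this fails. The faulty step applies Jensen's inequality to $u\mapsto(1-1/u)^n$, which is not concave on $[1,\infty)$ when $n\ge2$.

We instead use a dataset with a single distinct input, write the probe down, and split one atom of an unspecified maximizer of (1). Halving atoms to increase missing mass also appears, for another purpose, in the proof of [2, Proposition 4].

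**Dimensionality.** Lemma 3 is classical. Its binary case is [4, Theorem 1], and its sign argument is Radon's [5]. The original proof quotes the binary case and reaches $k$ labels by induction. Since we establish invariance first, interpolation handles all $k$ at once.

**Non-linear probes.** The equivalence in Proposition 3 is also stated in [1, Appendix B.2]. Our proof does not require the classes to be linearly separable.

## 6 Summary and outlook

Theorem 1 follows from comparing the worst ERM with the missing mass. Among population-optimal encoders, invariant ones incur exactly that mass, and all others incur more on some dataset.

The argument relies on the supremum over ERMs, since the probe it builds is deliberately bad. It does not characterize the best encoders for a specific learning rule, such as maximum margin, and it says nothing about approximate optimality.

# Appendix

## A Preliminaries

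### A.1 Conventions

The statement in [1] writes "span", and its appendix writes linear probes without a bias. Its proof, however, uses arbitrary hyperplanes and places the origin at one of the representations. A footnote there also notes that the effective dimension of $N$ points is at most $N-1$. Theorem 1 follows this affine reading.

With the span taken through the origin, the three conditions are not sufficient. Encode four classes by

$$z_0=(1,1,1),\quad z_1=(1,-1,1),\quad z_2=(-1,-1,1),\quad z_3=(-1,1,1).$$

This encoder is invariant, its linear span has dimension $3=N-1$, and the scores $\langle z_i,\cdot\rangle$ predict $M$. But every score, with or without bias, satisfies $g(z_0)+g(z_2)=g(z_1)+g(z_3)$. No probe therefore produces the labels $(1,0,1,0)$. For readers who prefer the bias-free definition, Proposition 4 gives the correct statement.

### A.2 Stochastic labels

The appendix of [1] allows any joint distribution $p(x,y)$ whose most likely label $c(x)$ is unique and invariant. Datasets are still labeled by $c$, and the risk is replaced by the excess risk

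$$\sum_x p(x)\,\big[p(c(x)\mid x)-p(f(\phi(x))\mid x)\big].$$

Each bracket lies between $0$ and $\mathbb 1[f(\phi(x))\neq c(x)]$. The excess risk is thus at most the risk on the deterministic task $(p,c)$, which has the same datasets and the same ERMs. Deterministic tasks are themselves allowed, so neither population optimality nor $\mathrm W_n$ changes. All our results therefore hold in that setting too.

## B Proofs

### B.1 Linear probes (Section 3)

This section uses no result from the references.

Under the uniform distribution on $\mathcal X$, any mistake costs at least $1/|\mathcal X|$. Hence $\phi$ is population optimal if and only if

$$\text{every invariant labeling equals } f\circ\phi \text{ for some probe } f. \tag{$\star$}$$

In that case the ERMs are exactly the probes that make no mistake on the dataset.

We first compare the worst ERM with the missing mass.

**Lemma 1** (Unseen classes). *If $\phi$ is population optimal, then $\mathrm W(\phi,t,D)\ge m(p,D)$ for every task $t=(p,c)$ and dataset $D$. If $\phi$ is also invariant, then equality holds, and so $\mathrm W_n(\phi)=U_n$.*

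*Proof.* The labeling equal to $c$ on the classes seen in $D$, and to $c+1 \bmod k$ on the others, is invariant. By $(\star)$ some probe produces it. That probe is an ERM with risk $m(p,D)$.

If $\phi$ is invariant, a probe that is right on one input is right on its whole class. Every ERM then has risk at most $m(p,D)$. Taking expectations and maximizing over tasks gives $\mathrm W_n(\phi)=U_n$. ∎

Next we show that splitting a class costs strictly more.

**Lemma 2** (Split classes). *If $\phi$ is population optimal but not invariant, then $\mathrm W_n(\phi)>U_n$ for every $n\ge1$.*

*Proof.* Choose $x\sim x'$ whose representations $z=\phi(x)$ and $z'=\phi(x')$ differ, and let $c$ be the indicator of $[x]$. Applying $(\star)$ to $1-c$ gives a score $g$ with $g\circ\phi<0$ on $[x]$ and $g\circ\phi\ge0$ elsewhere. Swapping $x$ and $x'$ if necessary, assume $g(z')\le g(z)$. For $\varepsilon>0$, set

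$$h(u)=g(u)-g(z)+\varepsilon\,\langle z-z',\,u-z\rangle .$$

Then $h(z)=0$ and $h(z')\le-\varepsilon\|z-z'\|^2<0$. The finitely many points $u\in\phi(\mathcal X\setminus[x])$ satisfy $g(u)-g(z)>0$, so $h(u)>0$ for all of them once $\varepsilon$ is small. For the labeling $c$, the probe $\mathbb 1[h\ge0]$ is thus right at $x$, wrong at $x'$, and wrong everywhere outside $[x]$.

Let $q$ attain the maximum in (1). By permuting its coordinates, we may assume that $a=q_{M(x)}>0$. Let $p$ put mass $a/2$ on each of $x$ and $x'$, and mass $q_i$ on one input from each other class $i$. Set $t=(p,c)$.

With positive probability, $D$ consists of $n$ copies of $x$. Our probe is then an ERM, so

$$\mathrm W(\phi,t,D)\ \ge\ 1-a/2\ >\ 1-a\ =\ m(p,D).$$

On all other datasets, $\mathrm W(\phi,t,D)\ge m(p,D)$ by Lemma 1. Hence $\mathrm W_n(\phi)>\mathbb E[m(p,D)]=U_n$. ∎

It remains to decide which invariant encoders satisfy $(\star)$.

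**Lemma 3** (Simplex). *An encoder $\phi(x)=z_{M(x)}$ is population optimal if and only if $z_0,\dots,z_{N-1}$ are affinely independent.*

*Proof.* An affine function can take any prescribed values on affinely independent points. Prescribing scores $\pm1$ when $k=2$, and one-hot score vectors when $k>2$, produces any invariant labeling.

Conversely, suppose $\sum_i\lambda_iz_i=0$ and $\sum_i\lambda_i=0$ with $\lambda\neq0$, so that some $\lambda_i$ is negative. Give class $i$ the label $\mathbb 1[\lambda_i\ge0]$. A score $g$ producing these labels would satisfy $\lambda_ig(z_i)\ge0$ for all $i$, strictly when $\lambda_i<0$. But $\sum_i\lambda_ig(z_i)=0$ for every affine $g$, so $(\star)$ fails. ∎

We can now prove the characterization.

*Proof of Theorem 1 and Corollary 2.* Fix $n\ge1$. Among population-optimal encoders, the invariant ones have $\mathrm W_n=U_n$ by Lemma 1, and the others have $\mathrm W_n>U_n$ by Lemma 2. An invariant one exists, namely the one-hot encoding of $M$, by Lemma 3. Since this holds for each $n$,

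$$\text{sample optimal}\iff\text{population optimal and invariant}, \tag{2}$$

and Corollary 2 follows.

A list of $N$ points is affinely independent exactly when its affine span has dimension at least $N-1$. By Lemma 3, the right side of (2) is therefore equivalent to Invariance and Dimensionality together. It also implies Predictability, by $(\star)$ applied to $M$. This proves Theorem 1. ∎

### B.2 Other probes (Section 4)

*Proof of Proposition 3.* Neither $(\star)$ nor Lemma 1 uses the form of the probes. Lemma 2 uses it only to know that $h$ is a score, which holds because $h-g$ is affine. The one-hot encoder remains population optimal because the family contains the linear probes. Hence (2) follows as before. ∎

*Proof of Proposition 4.* Lemma 1 also holds for bias-free probes, and the one-hot encoder is population optimal for them. With or without bias, sample optimality thus means that $(\star)$ holds and $\mathrm W_n=U_n$ for all $n$. This depends only on the set of classifiers $f\circ\phi$.

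Either side of the claimed equivalence provides a linear functional $\ell$ with $\ell\circ\phi>0$. If $\phi$ is sample optimal, negate a score that produces the constant binary labeling $0$. If $\phi$ has the stated form, prescribe $\ell(z_i)=1$ for all $i$.

Set $\psi(x)=\phi(x)/\ell(\phi(x))$. Positive rescaling does not affect bias-free predictions, and on $\psi(\mathcal X)$ a bias $b$ coincides with the linear functional $b\ell$. Bias-free probes on $\phi$ therefore give the same classifiers as probes with bias on $\psi$.

By (2) and Lemma 3, $\phi$ is then sample optimal for bias-free probes exactly when $\psi$ is invariant with affinely independent class vectors. These vectors lie on the hyperplane $\{\ell=1\}$, where affine and linear independence coincide. Since $\phi=(\ell\circ\phi)\,\psi$, this is the stated form. ∎
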